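# The Price of Learning the Mean-field Function in Off-policy Evaluation under Spatial or Spatio-temporal Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome depends on the treatments of $N$ regions, off-policy evaluation (OPE) generally needs a sample size exponential in $N$. Causal deepsets try to avoid this by learning a sum-pooled mean-field function and reweighting on it alone. We determine when this idea can succeed and what it costs. Suppose the partial sums of the true mean-field function have importance ratios at most $\Lambda$, and single regions have ratios at most $B$. Given $K$ candidate functions and an arbitrary link, $O(NB\Lambda^2\varepsilon^{-2}\log K)$ samples suffice for accuracy $\varepsilon$, even when pairs of candidates have exponentially large joint ratios. The factor $NB\Lambda^2$ is minimax optimal. If only the complete sum has a bounded ratio, exponentially many samples can be necessary. For identically distributed regions, learning any fixed mean-field function has the same sample-size exponent as knowing it. We also obtain a polynomial guarantee under spatio-temporal interference. The main tool is an explicit signed weight that is valid for two different mean-field functions at once.

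## 1 Introduction

### 1.1 Background

A subsidy in one region of a ride-sharing market affects the regions around it. If an outcome depends on $N$ treatments assigned by fair coins, a given deterministic policy is observed on a fraction $2^{-N}$ of days. The usual remedy assumes that neighbors act through a known summary, called a mean-field function or exposure mapping. Overlap is then needed only for that summary.

Dai et al. (2024) proposed to learn the summary with the DeepSets architecture of Zaheer et al. (2017), and to reweight on it to avoid exponential variance. Their theory gives rates for a value-based estimator, with an exponent of order $1/N$. It leaves open the question behind the method: **does overlap for the mean-field function still suffice when that function is unknown?**

A simple example shows the difficulty. Let the covariates $X_j$ be independent standard normal variables, and let the summary be
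$$\textstyle\sum_{j=1}^N(X_j+\theta A_j),\qquad |\theta|\le N^{-1/2}\text{ unknown}.\tag{1}$$
Treating every region moves this sum by at most one standard deviation, so each candidate has good overlap. However, any two candidates together reveal the number of treated regions. Their joint importance ratio is $2^N$, however close they are. The error of a fitted model depends on both the true and the fitted summary, so the usual change of measure restores the exponential factor.

### 1.2 Related Works

#### 1.2.1 Exposure Mappings in Causal Inference

Aronow and Samii (2017) treat known mappings, and Sävje (2024) studies what is estimated under misspecification. Weinstein and Nevo (2023) construct an estimator that is unbiased if one of several networks is correct. It divides by the joint exposure probability, which is the obstacle in (1). Without an exposure mapping, the full neighborhood ratio is the unbiased weight of least variance (He and Tchetgen Tchetgen, 2026). Polynomial variance is available for low-degree outcomes (Cortez-Rodriguez et al., 2023), and Loomba and Eckles (2026) give the optimal weight for any prespecified Fourier subspace. We do not restrict the degree.

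#### 1.2.2 Off-policy Evaluation with Learned Representations

The pseudoinverse estimator of Swaminathan et al. (2017) has variance linear in $N$ for additive rewards. Kiyohara et al. (2024) reweight on an abstraction and prove unbiasedness when it is sufficient. Jiao et al. (2026) give rates for reweighting on a learned representation, assuming a bounded ratio in the original space. Kalavasis et al. (2024) dispense with that assumption for low-degree polynomials. For factored Markov decision processes (MDPs), Uehara and Sun (2022) require coverage of the full configuration of each parent set.

#### 1.2.3 Estimation over Unions of Models

Cai and Low (2004) and Juditsky and Nemirovski (2018) reduce estimation over a union of convex models to pairs of models. We borrow the latter authors' min–max aggregation. Our contribution is to solve the problem for a pair of sum-pooled models without joint overlap. The telescoping argument is related to Lindeberg's replacement method and to doubly robust estimation in MDPs (Kallus and Uehara, 2020).

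### 1.3 Contributions

We construct a *bridge weight* that is valid if either of two mean-field functions is correct. Its variance depends only on their separate overlaps (Theorem 1). It yields a root-sample-size estimator with no smoothness condition on the link, assuming overlap only for the true function (Theorem 2).

We prove that the resulting price is optimal (Theorem 3) and that overlap for the complete sum alone is insufficient (Theorem 4). For identically distributed regions we identify the exact sample-size exponent (Theorem 5). We then cover randomized saturation designs (Theorem 6) and networked MDPs (Theorem 7).

### 1.4 Paper Outline

Sections 2 and 3 give the models and estimators. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Learned Interference in Nondynamic Settings

Fix a region and label its neighborhood, including the region itself, by $1,\dots,N$. Sums over regions follow by a union bound. We observe $S$ independent days, each a copy of $(C,Z_1,\dots,Z_N,Y)$. Here $C$ is a context, $Z_j=(X_j,A_j)$ is a covariate-treatment pair, and $Y\in[0,1]$. All spaces are standard Borel.

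Let $P$ and $Q$ be the laws under the behavior and target policies. They share the law of $C$ and the regression function $f=\mathbb E(Y\mid C,Z)$. The estimand is $J=\mathbb E_Qf$.

**Assumption 1 (Single-region Overlap).** Given $C$, the $Z_j$ are independent, with known laws $p_j$ under $P$ and $q_j\ll p_j$ under $Q$. The ratios $\rho_j=dq_j/dp_j$ satisfy $\mathbb E_P(\rho_j^2\mid C)\le B$.

Fair-coin assignment gives $B=2$. If $C$ contains all covariates, they may be arbitrarily dependent and only the two policies need to be known.

A *feature map* is a family $\phi=(\phi_j)$ of measurable functions with values in some $\mathbb R^r$. For a set $I$ of regions, write
$$m_I=\sum_{j\in I}\phi_j(C,Z_j),\qquad m=m_{1:N}.$$

**Assumption 2 (Pooled Interference).** $f=\psi(C,m)$ for an unknown feature map $\phi$ and an unknown measurable link $\psi$ with values in $[0,1]$.

The architecture of Dai et al. is the case $\phi_1(z)=(z,0)$ and $\phi_j(z)=(0,\varphi(z)/(N-1))$ for $j\ge2$.

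### 2.1 The Bridge Weight

The importance ratio of a partial sum is
$$\omega_I=\mathbb E_P\Big(\prod_{j\in I}\rho_j\,\Big|\,C,m_I\Big).$$
Fix $\Lambda\ge1$ and $\kappa,\delta\ge0$, and put
$$\lambda_l=\Lambda e^{\kappa l},\qquad V=NB\Lambda^2e^{\kappa N}.$$

**Definition 1 (Admissibility).** A feature map is *admissible* if, with $Q$-probability at least $1-\delta$, we have $\omega_I\le\lambda_{|I|}$ for all prefixes $I=1{:}l$ and all suffixes $I=l{:}N$.

The main case is $\kappa=0$. For identically distributed regions and a common feature map, the definition asks for overlap at every neighborhood size up to $N$. It concerns one map at a time and does not involve outcomes.

In example (1), $\omega_I\le\exp(2|m_I|/\sqrt{|I|}+1/2)$. Every $\theta$ is therefore admissible with $\kappa=0$ and $\log\Lambda=O(\sqrt{\log(2N/\delta)})$.

Take two feature maps $\phi$ and $\phi'$, and mark the quantities of the second with primes. Starting from $u_0=v_{N+1}=1$, run a forward recursion for $\phi$ and a backward recursion for $\phi'$:
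$$\tilde u_l=\mathbb E_P(u_{l-1}\rho_l\mid C,m_{1:l}),\qquad u_l=\tilde u_l\,\mathbb I\{\omega_{1:l}\le\lambda_l\},$$
$$\tilde v_l=\mathbb E_P(\rho_lv_{l+1}\mid C,m'_{l:N}),\qquad v_l=\tilde v_l\,\mathbb I\{\omega'_{l:N}\le\lambda_{N-l+1}\}.$$
The **bridge weight** is
$$W_{\phi,\phi'}=u_N+\sum_{l=1}^N(u_{l-1}\rho_l-\tilde u_l)\,v_{l+1}.\tag{2}$$
In each summand, $\phi$ and $\phi'$ act on disjoint sets of regions, so their joint ratio never appears. For constant maps, (2) reduces to the pseudoinverse weight $1+\sum_l(\rho_l-1)$.

### 2.2 Application to Policy Evaluation

Let $\mathcal M$ be a class of $K$ feature maps, and let $\alpha\in(0,1)$.

1. Discard the inadmissible maps.
2. Form $k=\lceil8\log(2K/\alpha)\rceil$ disjoint blocks of $\lfloor S/k\rfloor$ days.
3. For each ordered pair of remaining maps, let $\widehat J_{\phi,\phi'}$ be the median of the block averages of $W_{\phi,\phi'}Y$.
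4. Return
$$\widehat J=\min_\phi\max_{\phi'}\widehat J_{\phi,\phi'}.\tag{3}$$

The link is never estimated, and the true feature map need not be identifiable.

## 3 Learned Interference in Dynamic Settings

### 3.1 A Networked MDP

There are $R$ regions, each with an ordered neighborhood $\mathcal N(i)$ of size at most $N$. In the dynamic model, $Z_t=(X_{i,t},A_{i,t})_{i\le R}$ is the configuration at time $t=0,\dots,T$. From time 1 on, a known behavior or target policy draws each $A_{i,t}$ independently given $X_{i,t}$.

**Assumption 3 (Pooled Transitions).** Given the past, the states $X_{i,t+1}$ are independent across regions, with
$$X_{i,t+1}\sim\mathcal P_{i,t}\Big(\cdot\,\Big|\sum_{j\in\mathcal N(i)}\phi_{i,t,j}(X_{j,t},A_{j,t})\Big).$$

This adds conditional independence across regions to the Markov assumption of Dai et al. A *model* $\theta$ specifies the law of $Z_0$, the feature maps and the kernels. It determines trajectory laws $\mu^\theta$ and $\nu^\theta$ under the behavior and target policies.

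Outcomes are recorded in the next state. The value $J(\theta)$ is the $\nu^\theta$-mean of a known $[0,1]$-valued function of the trajectory, such as the normalized discounted sum of outcomes.

### 3.2 Application to Policy Evaluation

Let $\mu_t,\nu_t$ be the laws of $Z_t$ under the two policies. Let $p_t(\cdot\mid h)$ and $q_t(\cdot\mid h)$ be its laws given $Z_{t-1}=h$. Both are product measures.

**Definition 2 (Dynamic Admissibility).** Draw $h_b\sim\mu_{t-1}$ and $h_\pi\sim\nu_{t-1}$ independently, and then draw $Z\sim q_t(\cdot\mid h_\pi)$. Compute the ratios $\rho_j$ and $\omega_I$ of $q_t(\cdot\mid h_\pi)$ to $p_t(\cdot\mid h_b)$, using $\phi_{i,t}$ and assigning the value $\infty$ on singular parts. The model is *admissible* if, for each $i$ and $1\le t<T$, with probability at least $1-\delta$:

- $\rho_j\le B$ for all $j\in\mathcal N(i)$, where $B\ge1$;
- $\omega_I\le\lambda_{|I|}$ for all prefixes and suffixes $I$ of $\mathcal N(i)$.

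Each model is checked under its own dynamics, so the check requires no knowledge of the truth. Given $K$ models, let $\widehat\theta$ maximize the likelihood of $S$ independent trajectories among the admissible ones. The estimator is $J(\widehat\theta)$.

## 4 Theoretical Results

### 4.1 Theoretical Properties of the Bridge Weight

**Theorem 1 (Validity for Two Mean-field Functions).** *Under Assumption 1, let $\phi,\phi'$ be admissible and let $W=W_{\phi,\phi'}$. Then*
$$\mathbb E_PW^2\le V,\qquad \mathbb E_P|W|\le2N.$$
*If $g$ takes values in $[0,1]$ and is a function of either $(C,m)$ or $(C,m')$, then*
$$|\mathbb E_P(Wg)-\mathbb E_Qg|\le2\delta.$$

Applying the Cauchy–Schwarz inequality to $\mathbb E_P\{W(f-g)\}$ gives the next statement.

**Corollary 1 (Transfer Inequality).** *If $f=\psi(C,m)$ and $g=\psi'(C,m')$ take values in $[0,1]$ and both feature maps are admissible, then*
$$|\mathbb E_Qf-\mathbb E_Qg|\le\sqrt V\,\|f-g\|_{L^2(P)}+4\delta.$$

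This controls the value-based estimator of Dai et al. whenever the true and fitted maps are admissible. The usual change of measure has $B^{N/2}$ in place of $\sqrt V$.

### 4.2 Nondynamic Results

**Theorem 2 (Convergence Rate).** *Suppose Assumption 1 holds and $S\ge k$. Suppose also that $\|f-\psi(C,m)\|_\infty\le\epsilon$ for some admissible $\phi\in\mathcal M$ and some $[0,1]$-valued link. Then, with probability at least $1-\alpha$,*
$$|\widehat J-J|\le\sqrt{8kV/S}+2\delta+(2N+1)\epsilon.$$

If Assumption 2 holds for an admissible member of $\mathcal M$, then $\epsilon=0$. The last term allows infinite classes.

**Corollary 2 (Smooth Feature Maps).** *Let $X_j\in[0,1]^M$ and $A_j\in\{0,1\}$. Suppose Assumption 1 holds and $f$ has the architecture of Dai et al. with an admissible feature map. Let each coordinate of $\varphi(\cdot,a)$ lie in the unit ball of $\mathcal W^{\beta,\infty}([0,1]^M)$, and let the link be $L$-Lipschitz in the pooled argument for the maximum norm. Then some estimator satisfies, with probability at least $1-\alpha$,*
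$$|\widehat J-J|\le c_{\beta,M}\Big\{(\sqrt{rV}+NL)\,S^{-\frac{\beta}{2\beta+M}}+\sqrt{V\log(2/\alpha)/S}\Big\}+2\delta.$$

The exponent does not involve $N$. For the larger class of all smooth permutation-invariant functions, Dai et al. give the exponent $\beta/\{2\beta+(M+1)N\}$ in our notation.

**Theorem 3 (Minimax Optimality).** *There is an absolute constant $c>0$ with the following property. Let $B\ge2$, $\Lambda\ge2^{14}$ and $NB\Lambda^2\le e^{N/256}$. There are laws satisfying Assumption 1 and two permutation-invariant mean-field functions, both admissible with $\kappa=\delta=0$, such that every estimator $\widetilde J$ satisfies*
$$|\widetilde J-J|\ge c\min\Big\{1,\sqrt{NB\Lambda^2/S}\Big\}$$
*with probability at least $1/4$, for one of the two functions and a Lipschitz link.*

When $\phi$ is known and $\kappa=\delta=0$, the weight $\omega_{1:N}$ needs only $O(\Lambda/\varepsilon^2)$ days. When it is one of two candidates, the worst-case requirement is of exact order $NB\Lambda^2/\varepsilon^2$.

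The condition on partial sums cannot be dropped.

**Theorem 4 (Insufficiency of Overlap for the Complete Sum).** *Let $N\ge46$, let treatments be assigned by fair coins, and let the target treat every region. There are two scalar feature maps with $\omega_{1:N},\omega'_{1:N}\le8$ such that the following holds. If $S\le e^{(N-1)/32}/4$, every estimator errs by at least $1/2$ with probability at least $1/4$, for one of the maps and some link.*

The maps in Theorem 4 change with $N$. For a fixed map and identically distributed regions, no exponential gap is possible.

**Theorem 5 (Exact Sample-size Exponent).** *Suppose there is no context, and that $p_j=p$, $q_j=q$ and $\phi_j=\phi$ are fixed as $N\to\infty$, with $dq/dp\le B$. Let Assumption 2 hold, and define*
$$\mathcal I=\inf_{l\ge1}\ l^{-1}\,\mathbb E_Q\log\omega_{1:l}.$$

*(i) Let $s>\kappa>\mathcal I$ and $\delta>0$. Suppose $S\ge e^{sN}$, $\phi\in\mathcal M$ and $\log K\le e^{o(N)}$. Then (3), run with $\Lambda=N$ and $\alpha=1/N$, has error at most $2\delta+o(1)$ with probability tending to one, uniformly over links.*

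*(ii) Let $s<\mathcal I$ and $S\le e^{sN}$. Then every estimator, even one that knows $\phi$, errs by at least $1/2-o(1)$ with probability at least $1/2-o(1)$ for some link.*

Part (ii) follows the reasoning of Chatterjee and Diaconis (2018). Part (i) shows that learning $\phi$ leaves this threshold unchanged, with no regularity condition on $\phi$. For example, take fair-coin assignment, a deterministic rule that treats 60% of regions, and a true summary that counts treated regions. Then $\mathcal I\approx0.020$, whereas the full ratio has exponent $\log2\approx0.693$.

Permutation invariance also lets us weaken the overlap condition through the design. Suppose there is no context, the $X_j$ are i.i.d. with known law, and all regions share the feature map and the target rule. Let $p^\eta$ be the law of $(X,A)$ when $A\sim\mathrm{Bernoulli}(\eta)$ is independent of $X$. The *uniform saturation design* is $P=\int_0^1(p^\eta)^{\otimes N}d\eta$.

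**Theorem 6 (Randomized Saturation).** *Under this design, call a map admissible if it satisfies Definition 1 relative to $(p^\eta)^{\otimes N}$ for some $\eta$, which may depend on the map. There are weights for which Theorems 1 and 2 hold with $V=8N^3\Lambda^2e^{\kappa N}$.*

For instance, let $\phi$ be binary with $\phi(x,0)\le\phi(x,1)$. The summary could then count the regions with a driver shortage, under an unknown definition of shortage. For any target rule, some $\eta$ gives $\phi(Z_j)$ the same Bernoulli law under $p^\eta$ and $q$. Thus $\Lambda=1$ and $\kappa=\delta=0$. A single design evaluates any given target rule, for any link, with $O(N^3\varepsilon^{-2}\log 2K)$ days.

### 4.3 Dynamic Results

**Theorem 7 (Spatio-temporal Transfer).** *Any two admissible models satisfy*
$$\mathrm{TV}(\nu^\theta,\nu^{\theta'})\le RT\big\{16V\,\mathrm{TV}(\mu^\theta,\mu^{\theta'})+4\delta\big\}.$$
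*If the true model $\theta$ is admissible and is among the $K$ candidates, then with probability at least $1-\alpha$,*
$$|J(\widehat\theta)-J(\theta)|\le RT\Big\{23V\sqrt{\log(K/\alpha)/S}+4\delta\Big\}.$$

For $\kappa=0$, the bound is polynomial in $N$, $R$, $T$, $B$ and $\Lambda$. It requires neither mixing nor a Q-function that depends only on immediate neighbors.

## 5 Discussion

Sum pooling allows overlap for an unknown summary to be used in policy evaluation. The proof of Theorem 1 uses only associativity of addition, so it also covers max pooling. Three questions remain open.

*(i) Remaining factors.* We have not shown that the factor $\log K$ is necessary, or that Corollary 2 and Theorems 6 and 7 are sharp.

*(ii) Unknown covariate laws.* Averaging over covariates can greatly improve overlap, as in (1), but the bridge weight then requires their law. Theorem 7 learns that law only within a model class.

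*(iii) Computation.* Estimator (3) enumerates pairs of candidates. Corollary 1 permits training a network and checking its admissibility afterwards, but we give no optimization guarantee.

## Appendix

### A Proof of Theorem 1

Unmarked expectations are under $P$. Let $G_l$ be the event that $\omega_{1:j}\le\lambda_j$ for all $j\le l$. Conditioning first on $(C,m_{1:l-1},Z_l)$ and using independence given $C$, induction gives
$$u_l=\mathbb E\Big(\mathbb I_{G_l}\prod_{j\le l}\rho_j\,\Big|\,C,m_{1:l}\Big).\tag{4}$$
Hence $0\le u_l\le\min(\omega_{1:l},\lambda_l)$. It follows that $\mathbb E(u_l\mid C)\le1$ and $\mathbb E(u_l^2\mid C)\le\lambda_l$. Since $\mathbb E\tilde u_l=\mathbb Eu_{l-1}$,
$$\sum_{l}\mathbb E(\tilde u_l-u_l)=1-\mathbb Eu_N=Q(G_N^c)\le\delta.\tag{5}$$
The same statements hold for $v$, with the order reversed.

**Moments.** Put $D_l=u_{l-1}\rho_l-\tilde u_l$ and $\mathcal G_l=\sigma(C,m_{1:l},Z_{l+1},\dots,Z_N)$. These σ-fields decrease in $l$, because $m_{1:l}=m_{1:l-1}+\phi_l(C,Z_l)$.

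The variable $D_lv_{l+1}$ is $\mathcal G_{l-1}$-measurable, and $v_{l+1}$ is $\mathcal G_l$-measurable. Conditional independence gives $\mathbb E(D_l\mid\mathcal G_l)=0$. Thus the terms of (2) are orthogonal, and
$$\mathbb E(W\mid C,m)=u_N.\tag{6}$$
Given $C$, the variables $D_l$ and $v_{l+1}$ are independent, and
$$\mathbb E(D_l^2\mid C)+\mathbb E(\tilde u_l^2\mid C)=\mathbb E(u_{l-1}^2\rho_l^2\mid C)\le B\lambda_{l-1}.$$
Using $u_N\le\tilde u_N$ to absorb the first term of (2), we get
$$\mathbb EW^2\le\sum_{l=1}^NB\lambda_{l-1}\lambda_{N-l}\le V.$$
Each of $u_N+D_N$ and $D_lv_{l+1}$, for $l<N$, is a difference of two nonnegative variables with means at most one. Hence $\mathbb E|W|\le2N$.

**Functions of $(C,m)$.** By (6) and (4), $\mathbb E(Wg)=\mathbb E_Q(g\,\mathbb I_{G_N})$. This is within $\delta$ of $\mathbb E_Qg$.

**Functions of $(C,m')$.** For each $l$, such a $g$ is a function of $(C,Z_{1:l-1},m'_{l:N})$. Conditioning on these variables gives
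$$\mathbb E(u_{l-1}\rho_lv_{l+1}g)=\mathbb E(u_{l-1}\tilde v_lg).$$
Now write
$$u_{l-1}\tilde v_l-\tilde u_lv_{l+1}=(u_{l-1}v_l-u_lv_{l+1})+u_{l-1}(\tilde v_l-v_l)-(\tilde u_l-u_l)v_{l+1}.$$
The first bracket sums to $v_1-u_N$. Therefore
$$\mathbb E(Wg)=\mathbb E(v_1g)+\sum_l\mathbb E\{u_{l-1}(\tilde v_l-v_l)g\}-\sum_l\mathbb E\{(\tilde u_l-u_l)v_{l+1}g\}.$$
Both sums lie in $[0,\delta]$, by $0\le g\le1$, conditional independence, and (5) for $v$ and $u$. By (4) for $v$, the first term lies in $[\mathbb E_Qg-\delta,\mathbb E_Qg]$. The total error is at most $2\delta$. ∎

### B Proofs of Theorem 2 and Corollary 2

Let $\phi$ be the map in the hypothesis. Consider any of the at most $2K$ ordered pairs that contain it. By Theorem 1, $WY$ has variance at most $V$, and its mean is within $2\delta+(2N+1)\epsilon$ of $J$.

Each block has at least $S/(2k)$ days. By Chebyshev's inequality, its average deviates from its mean by more than $\sqrt{8kV/S}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le\alpha/(2K)$.

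With probability at least $1-\alpha$, all these medians are therefore within the claimed distance of $J$. Theorem 2 follows from
$$\min_{\phi'}\widehat J_{\phi',\phi}\le\widehat J\le\max_{\phi'}\widehat J_{\phi,\phi'}.$$

For Corollary 2, put $\tau=S^{-\beta/(2\beta+M)}$. Let $\mathcal M$ be a maximal $\tau$-separated set, in supremum norm, among the admissible maps $\varphi$ of the stated smoothness. The unit ball of $\mathcal W^{\beta,\infty}([0,1]^M)$ has log packing number $O(\tau^{-M/\beta})$ in this norm (Kolmogorov and Tikhomirov, 1959). Hence $\log K=O(r\tau^{-M/\beta})$.

By maximality, the true map is within $\tau$ of $\mathcal M$. Apply Theorem 2 with $\epsilon=L\tau$. If $k>S$, the constant estimator $1/2$ already satisfies the bound. ∎

### C Proof of Theorem 3

**Construction.** Put $n=N-2$, $b=1/B$ and $\gamma=2000/\Lambda\le1/8$. The hypotheses imply $n\ge N/2\ge2$.

Regions $1$ and $N$ are never treated. They have covariates $U_1,U_N\in\mathbb R^2$, whose four coordinates are independent with density
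$$\varrho(x)=16(1-\gamma)\,\mathbb I\{|x|\le1/32\}+\tfrac\gamma2e^{-|x|}.$$
The other regions are treated independently, with probability $b$ under $P$ and probability one under $Q$. Assumption 1 holds. Define
$$\bar A_I=\sum_{j\in I,\,1<j<N}\frac{A_j-b}{n(1-b)},\qquad U_I=\sum_{j\in I\cap\{1,N\}}U_j,$$
$$m_I=U_I+\bar A_Ie_1,\qquad m'_I=U_I+\bar A_Ie_2,$$
where $e_1,e_2$ is the standard basis. If the covariate also records whether $j\in\{1,N\}$, each sum uses one common feature map, so it is permutation invariant.

Under $P$, $\bar A_I$ has mean zero and variance at most $2/(nB)$. Under $Q$, it is a constant in $[0,1]$.

**Admissibility.** For $|t|\le2$,
$$\varrho(x-t)\le(32e^3/\gamma+e^2)\varrho(x)\le(1000/\gamma)\varrho(x).$$
This inequality is preserved by convolution. Every prefix or suffix contains region $1$ or $N$, so it holds for shifts of the density of $U_I$ along either axis. Chebyshev's inequality gives $P(|\bar A_I|\le1)\ge1/2$. Hence $\omega_I,\omega'_I\le2000/\gamma=\Lambda$.

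**Two close regression functions.** Let $\chi_1(x)$ be $8x-6$ clipped to $[0,1]$, and let $\chi_2(x)$ be $4x$ clipped to $[-1,1]$. Put
$$\chi(x_1,x_2)=\chi_1(x_1+x_2)\,\chi_2(x_1-x_2).$$
Write $\bar A=\bar A_{1:N}$. Let $s$ and $d$ be the sum and difference of the two coordinates of $U_1+U_N$. Then
$$\Delta:=\chi(m)-\chi(m')=\chi_1(s+\bar A)\{\chi_2(d+\bar A)-\chi_2(d-\bar A)\}.$$

Under $Q$ we have $\bar A=1$, so $\Delta\ge0$. With probability at least $(1-\gamma)^4\ge1/2$, all four covariate coordinates lie in $[-1/32,1/32]$, and then $\Delta=2$. Thus $\mathbb E_Q\Delta\ge1$.

Under $P$, we use $|\Delta|\le\min(2,8|\bar A|)$. If $|\bar A|\le1/8$ and $\Delta\ne0$, then $s>5/8$ and $|d|<3/8$. Both coordinates of $U_1+U_N$ then exceed $1/8$. That event is independent of $\bar A$ and has probability at most $4\gamma^2$. Hoeffding's inequality gives $P(|\bar A|>1/8)\le2e^{-n/128}$. Therefore, for an absolute constant $c_1$,
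$$\mathbb E_P\Delta^2\le\frac{512\gamma^2}{nB}+8e^{-N/256}\le\frac{c_1}{NB\Lambda^2}.$$

**Testing.** Let $a=\frac14\min\{1,\sqrt{NB\Lambda^2/(c_1S)}\}$. Let $Y$ be Bernoulli with mean $1/2+a\chi(m)$ or $1/2+a\chi(m')$. The two policy values differ by at least $a$.

Both means lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between the samples is at most $\frac{16}3Sa^2\,\mathbb E_P\Delta^2\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. Every estimator thus errs by at least $a/2$ with probability at least $1/4$ under one of them. ∎

### D Proof of Theorem 4

Give region 1 a covariate $U$ that is uniform on $[-1/4,1/4]$. Put
$$\bar A=\frac1{N-1}\sum_{j\ge2}(2A_j-1),\qquad m=A_1,\qquad m'=A_1+U-\bar A.$$
Hoeffding's inequality gives $P(|\bar A|\ge1/4)\le2e^{-(N-1)/32}\le1/2$.

Clearly $\omega_{1:N}\le2$. Under $Q$, $m'=U$ has density 2 on $[-1/4,1/4]$. Under $P$, the event $A_1=0$ contributes density $P(|x+\bar A|\le1/4)$ at a point $x$ of this interval. By symmetry of $\bar A$, this is at least $\frac12P(|\bar A|\le1/4)\ge1/4$. Hence $\omega'_{1:N}\le8$.

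Take $Y=m$ or $Y=\mathbb I\{m'>1/2\}$. The policy values are 1 and 0. The two outcomes coincide whenever $|\bar A|<1/4$, so the sample laws are within total variation $2Se^{-(N-1)/32}\le1/2$. The testing argument of Appendix C completes the proof. ∎

### E Proof of Theorem 5

Work with an infinite i.i.d. sequence under $Q$, and fix a block length $n$. Split $1{:}l$ into blocks of length $n$ and fewer than $n$ remaining indices. Let $\Pi_l$ be the product of $\omega_I$ over the blocks and $\rho_j$ over the remaining indices.

Then $\Pi_l$ is the likelihood ratio on a σ-field that contains $\sigma(m_{1:l})$, so
$$\mathbb E_Q(\omega_{1:l}/\Pi_l)\le\mathbb E_P\,\omega_{1:l}=1.$$
By Markov's inequality and the Borel–Cantelli lemma, $\omega_{1:l}\le l^2\Pi_l$ for all large $l$, almost surely.

The variable $\log\omega_{1:n}$ is $Q$-integrable: it is at most $n\log B$, and its negative part has mean at most $1/e$. Apply the strong law to the blocks and take the infimum over $n$. With $L_l=l^{-1}\log\omega_{1:l}$, this gives
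$$\limsup_{l\to\infty}L_l\le\mathcal I\qquad Q\text{-almost surely}.\tag{7}$$

(i) By (7), $\sup_l\omega_{1:l}e^{-\kappa l}$ is almost surely finite. By reversal, the suffix ratios have the same joint law as the prefix ratios. Hence $\phi$ is admissible with $\Lambda=N$ for all large $N$. Theorem 2 applies, and $kV/S\le e^{-(s-\kappa)N+o(N)}\to0$.

(ii) Since $L_N\le\log B$, (7) gives $\mathbb E_Q(L_N-\mathcal I)_+\to0$. Also $\mathbb E_QL_N\ge\mathcal I$ by definition. Thus $L_N\to\mathcal I$ in $L^1(Q)$.

Choose $s<s'<\mathcal I$ and let $E=\{L_N>s'\}$. This event is determined by $m$. It satisfies $Q(E)\to1$ and $P(E)\le e^{-s'N}$. The outcomes $Y=\mathbb I_E$ and $Y=0$ have policy values differing by $1-o(1)$, while their sample laws are within total variation $Se^{-s'N}\to0$. ∎

### F Hybrid Configurations

The last two proofs use a coupling version of the bridge. There is no context here. Put $\Gamma=\Lambda^2e^{\kappa N}$.

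**Lemma 1 (Hybrid Chain).** *Let $(p,q)$ and $(p',q')$ be two pairs of product laws. Let $G$ be the event that $\omega_I\le\lambda_{|I|}$ for all prefixes, computed from $\phi$ and $(p,q)$. Let $G'$ be the corresponding event for suffixes, computed from $\phi'$ and $(p',q')$. Let $\bar q=\bigotimes_j\bar q_j$, where $0\le\bar q_j\le q_j\wedge q'_j$.*

*On a measure space of total mass at most one, there are configurations $H_0,\dots,H_{2N}$ such that $H_0=H_{2N}=Z$ has law $\mathbb I_{G\cap G'}\,\bar q$ and, for $1\le l\le N$,*
$$m'(H_{2l-2})=m'(H_{2l-1}),\qquad m(H_{2l-1})=m(H_{2l}).\tag{8}$$
*The law of $H_{2l-1}$ is at most $\Gamma\,p_{1:l-1}\otimes\bar q_l\otimes p'_{l+1:N}$. For $l<N$, the law of $H_{2l}$ is at most $\Gamma\,p_{1:l}\otimes p'_{l+1:N}$.*

*Proof.* Given $Z$, draw the following blocks independently. Draw $\xi^l$ from $p_{1:l}$, conditioned on having $\phi$-sum $m_{1:l}(Z)$. Draw $\zeta^l$ from $p'_{l:N}$, conditioned on having $\phi'$-sum $m'_{l:N}(Z)$. The ratios are finite on $G\cap G'$, so these conditional laws are defined, and have the prescribed sums, for almost every $Z$.

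With $\xi^0$ and $\zeta^{N+1}$ empty, set
$$H_{2l-1}=(\xi^{l-1},Z_l,\zeta^{l+1}),\qquad H_{2l}=(\xi^l,\zeta^{l+1})\quad(l<N).$$
The blocks $\zeta^l$ and $(Z_l,\zeta^{l+1})$ both have $\phi'$-sum $m'_{l:N}(Z)$. The blocks $(\xi^{l-1},Z_l)$ and $\xi^l$ both have $\phi$-sum $m_{1:l}(Z)$. This proves (8).

The law of $Z$ is at most
$$\big(\mathbb I\{\omega_{1:l}\le\lambda_l\}\,q_{1:l}\big)\otimes\big(\mathbb I\{\omega'_{l+1:N}\le\lambda_{N-l}\}\,q'_{l+1:N}\big).$$
Resampling maps the first factor to $\omega_{1:l}\,\mathbb I\{\omega_{1:l}\le\lambda_l\}\,p_{1:l}\le\lambda_l\,p_{1:l}$. It maps the second to at most $\lambda_{N-l}\,p'_{l+1:N}$. This bounds the law of $H_{2l}$. Keeping $\bar q_l$ as a separate middle factor bounds the law of $H_{2l-1}$. ∎

### G Proof of Theorem 6

Let $\phi$ and $\phi'$ be admissible at saturations $\eta$ and $\eta'$. Apply Lemma 1 with $p_j=p^\eta$, $p'_j=p^{\eta'}$ and $\bar q_j=q'_j=q_j$. By (8), every function $g$ of $m$, or of $m'$, satisfies
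$$g(Z)=\sum_{n=1}^{2N-1}(-1)^{n+1}g(H_n).$$
Let $\sigma_n$ be the law of $H_n$ after a uniformly random permutation of the regions.

Since $q_j\le2p^{1/2}$, the measure $\sigma_n$ is at most $2\Gamma$ times a probability law under which the covariates have their usual law and the treatments are exchangeable and independent of them. Such a law gives a treatment vector with $j$ ones probability at most $\binom Nj^{-1}$. The design gives it probability $(N+1)^{-1}\binom Nj^{-1}$. Hence $d\sigma_n/dP\le2\Gamma(N+1)$.

Define $W=\sum_n(-1)^{n+1}d\sigma_n/dP$. Then $\mathbb E_P|W|\le2N$ and $|W|\le2\Gamma N(N+1)$, so $\mathbb E_PW^2\le8N^3\Gamma$.

Because $g$ is permutation invariant, $\mathbb E_P(Wg)=\mathbb E_Q(g\,\mathbb I_{G\cap G'})$. For $g\in[0,1]$, this is within $2\delta$ of $\mathbb E_Qg$. These are the conclusions of Theorem 1, and Appendix B applies unchanged. ∎

### H Proof of Theorem 7

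Mark the quantities of $\theta'$ with primes, and put $\epsilon=\mathrm{TV}(\mu,\mu')$. We may assume $\epsilon\le1/2$. Let $d_{i,t}(z)$ be the total variation distance between the two models' laws of $X_{i,t+1}$ given $Z_t=z$.

**Errors under the behavior policy.** For laws $a,a'$ and kernels $F,F'$, the triangle inequality gives
$$\int\mathrm{TV}(F,F')\,da\le\mathrm{TV}(a\otimes F,a'\otimes F')+\mathrm{TV}(a,a').$$
With $e_t(h)=\mathrm{TV}\{p_t(\cdot\mid h),p'_t(\cdot\mid h)\}$, it follows that
$$\int d_{i,t}\,d\mu_t\le2\epsilon,\qquad\int e_t\,d\mu_{t-1}\le2\epsilon.\tag{9}$$

**A common part of the target laws.** Let $\bar\nu$ be the measure on trajectories with initial measure $\mu_0\wedge\mu'_0$ and kernels
$$q^*_t(\cdot\mid h)=\bigotimes_j\{q_{j,t}(\cdot\mid h)\wedge q'_{j,t}(\cdot\mid h)\}.$$
Let $\bar\nu_t$ be the measure of $Z_t$ after $t$ steps. Then $\bar\nu\le\nu\wedge\nu'$ and $\bar\nu_t\le\nu_t\wedge\nu'_t$.

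Both models use the same target policy, so the $i$th factor of $q^*_{t+1}(\cdot\mid z)$ has mass $1-d_{i,t}(z)$. Summing the mass lost at each step gives
$$\mathrm{TV}(\nu,\nu')\le\epsilon+\sum_{t=0}^{T-1}\sum_{i=1}^R\int d_{i,t}\,d\bar\nu_t.\tag{10}$$
By (9), each term with $t=0$ is at most $2\epsilon$.

**One transition.** Fix $i$, $t\ge1$ and $(h_b,h_\pi)$. Let $E$ and $E'$ be the events of Definition 2 for the two models. Apply Lemma 1 on $\mathcal N(i)$, using the behavior laws given $h_b$, the target laws given $h_\pi$, and
$$\bar q_j=\mathbb I\{\rho_j\le B\}(q_j\wedge q'_j)\le Bp_j.$$
Along the chain (8), the kernels of $\theta'$ and $\theta$ are alternately unchanged. The triangle inequality therefore gives
$$d_{i,t}(Z)\le\sum_nd_{i,t}(H_n),$$
where the sum runs over the at most $2N-1$ interior configurations.

Each of their laws is at most $B\Gamma$ times a product law that uses $p_j$ on a prefix and $p'_j$ on the rest. That product is within total variation $e_t(h_b)$ of the neighborhood marginal of $p_t(\cdot\mid h_b)$. Factors of $q_t^*$ outside the neighborhood have mass at most one. Hence
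$$\int_{E\cap E'}d_{i,t}\,dq^*_t(\cdot\mid h_\pi)\le2V\Big\{\int d_{i,t}\,dp_t(\cdot\mid h_b)+e_t(h_b)\Big\}.$$

Integrate $h_b$ against $\mu_{t-1}\wedge\mu'_{t-1}$, which has mass at least $1/2$, and integrate $h_\pi$ against $\bar\nu_{t-1}$. The resulting measure of $(h_b,h_\pi,Z)$ is dominated by the law in Definition 2 for each model. Thus $E^c\cup E'^c$ has mass at most $2\delta$. By (9),
$$\tfrac12\int d_{i,t}\,d\bar\nu_t\le2\delta+8V\epsilon.$$
Substituting in (10), and using $\epsilon+2R\epsilon\le16RV\epsilon$, proves the first claim.

**Estimation.** Let $a(\theta')=\int\sqrt{d\mu\,d\mu'}$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $\theta'$ has likelihood at least that of the truth is then at most $a(\theta')^S$.

By a union bound, $a(\widehat\theta)^S\ge\alpha/K$ with probability at least $1-\alpha$. On this event,
$$\mathrm{TV}(\mu^\theta,\mu^{\widehat\theta})^2\le1-a(\widehat\theta)^2\le2\log(K/\alpha)/S.$$
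The second claim follows because $|J(\widehat\theta)-J(\theta)|\le\mathrm{TV}(\nu^{\widehat\theta},\nu^\theta)$ and $16\sqrt2<23$. ∎
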